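\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\bP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\cs}{C^\star}
\newcommand{\gen}{\mu_{\mathrm{gen}}}
\newcommand{\isl}{\mu_{\mathrm{isl}}}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\inc}{\operatorname{inc}}

\title{Sharp computational threshold for seeded exact recovery in Euclidean random graphs, assuming planted clique hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaudio and Guan showed that a community containing a constant fraction of the vertices of a Euclidean random graph can be recovered exactly in linear time, down to the information-theoretic threshold. Their algorithm labels one small region, propagates the labels, and refines them. We ask how far this conclusion extends to a community containing a fraction $n^{-\alpha}$ of the vertices. We work in dimension $d\ge2$, with two edge distributions of common finite support, and we reveal the labels in a seed ball, so that the first step is free. Assuming the planted clique hypothesis at a suitable constant edge density, we determine the sharp threshold for polynomial-time exact recovery for every $\alpha>0$. It equals the information-theoretic threshold for small $\alpha$, and also for large $\alpha$ when $d\ge3$. For large $\alpha$ in the plane it is strictly higher: the two critical intensities differ by $4/\pi^2+o(1)$ as $\alpha\to\infty$. Between them, almost exact recovery is efficient and exact recovery is possible, but exact recovery stays hard even if all but a certain $O(\log n)$ community members are revealed. The reduction hides a planted clique instance in a rare ``island'' that propagation cannot enter.
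\end{abstract}

\section{Introduction}

In a hidden community problem, pairs of vertices inside an unknown set produce observations from a distribution $P$, and all other pairs produce observations from $Q$. The planted dense subgraph problem is the Bernoulli case. Algorithms for exact recovery commonly have two phases: they find an almost exact labeling, and then correct each vertex by a local vote. When all pairs are observed, Hajek, Wu, and Xu \cite{HWX17} showed under mild assumptions that the second phase is never the computational bottleneck. If exact recovery is possible, then an algorithm for almost exact recovery can be upgraded to achieve it, even for a community of sublinear size.

Spatial versions of these problems place the vertices in Euclidean space and observe only nearby pairs \cite{ABS21,GNW24}. Geometry offers a further algorithmic tool, since labels that are known in one region can be propagated to the next. The same mechanism allows efficient decoders of spatially coupled codes to match optimal decoding \cite{KRU11}. One might therefore expect that, once a starting region is labeled, no computational obstacle remains.

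Existing results on the Geometric Hidden Community Model (GHCM) agree with this expectation. Gaudio, Guan, Niu, and Wei \cite{GGNW} reached the information-theoretic (IT) threshold in linear time under a distinctness assumption. Gaudio and Guan \cite{GG} removed the assumption for two communities by a data-driven exploration, and so covered the geometric planted dense subgraph problem. Gaudio and Jin \cite{GJ} treated distance-dependent observations, and Hoeneveld, Otto, and Sala \cite{HOS} weakened the assumptions needed in that setting. In all of these works, each community contains a constant fraction of the vertices. We know of no earlier computational lower bound for the GHCM.

In this paper, we let the community be polynomially rare and give the algorithm a labeled seed region. For $d\ge2$ and distributions of common finite support, we show that data-driven propagation followed by refinement is optimal among all polynomial-time algorithms, assuming planted clique hardness. The lower bound matches the algorithm including the constant. In the plane, for a sufficiently rare community, the resulting threshold lies strictly above the IT threshold, and the hard step is the passage from almost exact to exact recovery.

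\section{Model and Main Results}

Write $L=\log n$. Let $B(x,r)$ be the closed ball of radius $r$ about $x$, let $B(x)=B(x,1)$, and let $\nu_d=|B(x)|$. Here $|\cdot|$ denotes volume, cardinality, or total mass, as appropriate.

\begin{definition}[Seeded GHCM with a rare community]\label{def:model}
Fix $d\ge2$, constants $\alpha,\mu>0$, and distributions $P\ne Q$ with the same finite support. Let $\T$ be the $d$-dimensional cubic torus of volume $n/L$.
\begin{enumerate}
\item The \emph{members} $\cs$ and the \emph{non-members} form independent Poisson processes on $\T$, with intensities $\mu L$ and $\mu L(n^\alpha-1)$. Their union is $V$.
\item Distinct vertices $u,v$ are \emph{visible}, written $u\sim v$, if $\|u-v\|\le1$. Each visible pair has an independent observation $Y_{uv}$, drawn from $P$ if $u,v\in\cs$ and from $Q$ otherwise.
\item The \emph{seed} is a fixed ball $\mathcal S=B(0,r_n)$, where $r_n\to\infty$ and $|\mathcal S|=o(|\T|)$.
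\end{enumerate}
An estimator $\widetilde C$ is given the parameters, the locations $V$, the observations, and $\cs\cap\mathcal S$. It achieves \emph{exact recovery} if $\bP(\widetilde C=\cs)\to1$, and \emph{almost exact recovery} if $|\widetilde C\triangle\cs|/|\cs|\to0$ in probability.
\end{definition}

Apart from the seed and the unit of length, this is the model of \cite{GG} with intensity $\lambda=\mu n^\alpha$, prior $\pi_1=n^{-\alpha}$, $P_{11}=P$, and $P_{12}=P_{22}=Q$. In particular $\mu=\pi_1\lambda$, and the community has about $\mu n$ members. Algorithms may be randomized, and we count real arithmetic and uniform sampling at unit cost.

\begin{definition}[Planted clique hypothesis]
For $\gamma\in(0,1)$, hypothesis $\mathrm{PC}(\gamma)$ states that for every fixed $\xi\in(0,1/2)$, no polynomial-time algorithm recovers, with probability tending to one, a clique of size $\lceil N^\xi\rceil$ planted uniformly in $G(N,\gamma)$.
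\end{definition}

The threshold is the larger of two quantities. Set
\[
\ell=\log\frac PQ,\qquad \ell_{uv}=\ell(Y_{uv}),\qquad D=\E_P[\ell],\qquad \tau=\frac\alpha D,\qquad \varphi(t)=\sum_yP(y)^{1-t}Q(y)^t .
\]
The first quantity is the threshold of the genie-aided estimator, which classifies each vertex knowing all other labels:
\[
\gen=\inf_{0<t<1}\frac{1+\alpha t}{\nu_d(1-\varphi(t))}.
\]

The second quantity concerns propagation. A new member must overcome prior log-odds of about $-\alpha L$, and each visible labeled member contributes $D$ on average. It therefore needs to see about $\tau L$ labeled members. A flat front supplies $\mu\nu_dL/2$ of them, so it advances when $\mu>2\tau/\nu_d$. It can still be stopped at a region around which members are unusually scarce.

\begin{definition}[Island]
A \emph{$\theta$-island} is a nonempty bounded Borel set $A\subset\R^d$, together with a measurable function $f\colon\R^d\to[0,1]$, such that
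\begin{equation}\label{eq:island}
\int_{B(x)\setminus A}f\le\theta\qquad\text{for every }x\in A .
\end{equation}
Its \emph{cost} is $\int H(f)$, where $H(z)=z\log z-z+1$. Let $I_d(\theta)$ be the infimum of the costs of $\theta$-islands.
\end{definition}

The function $f$ represents the density of members relative to its mean. Define
\[
\isl=\inf\{\mu>0:\mu I_d(\tau/\mu)>1\},\qquad \mu_c=\max\{\gen,\isl\}.
\]
The function $\mu\mapsto\mu I_d(\tau/\mu)$ is nondecreasing, and $\isl$ is finite by Proposition~\ref{prop:cost}(a) below. A large ball with $f\equiv1$ shows that $I_d(\theta)=0$ for $\theta>\nu_d/2$. Hence $\isl\ge2\tau/\nu_d$.

\begin{theorem}\label{thm:main}
Consider the model of Definition~\ref{def:model}.
\begin{enumerate}
\item[(a)] If $\mu>\mu_c$, Algorithm~\ref{alg} achieves exact recovery, using $O(|V|\log n)$ operations with high probability. Its Phase I achieves almost exact recovery whenever $\mu>2\tau/\nu_d$.
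\item[(b)] Assume $\mathrm{PC}(\gamma)$ for some $\gamma\le\min_yQ(y)/P(y)$. If $\mu<\mu_c$, no polynomial-time algorithm achieves exact recovery.
\item[(c)] If $\mu<\isl$, part (b) holds even when the algorithm is also given a certain set $C_0\subseteq\cs$, determined by $\cs$, with $|\cs\setminus C_0|=O(\log n)$ with high probability.
\end{enumerate}
\end{theorem}

For $P=\mathrm{Bern}(p)$ and $Q=\mathrm{Bern}(q)$ with $0<q<p<1$ and $p\le2q$, the classical hypothesis $\mathrm{PC}(1/2)$ suffices. The lower bound also applies without a seed. Some help of this kind is needed for part (a): when $\alpha>1$, the unseeded problem is hard for every $\mu$ under the same hypothesis (Remark~\ref{rem:seed}).

Our second result compares $\mu_c$ with the IT threshold, meaning the value of $\mu$ above which some estimator achieves exact recovery and below which none does. This comparison is unconditional.

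\begin{theorem}\label{thm:gap}
Fix $d,P,Q$ in Definition~\ref{def:model}.
\begin{enumerate}
\item[(a)] For all sufficiently small $\alpha$, the IT threshold is $\gen=\mu_c$.
\item[(b)] If $d\ge3$, then for all sufficiently large $\alpha$ the IT threshold is $2\tau/\nu_d=\mu_c$.
\item[(c)] If $d=2$, then for all sufficiently large $\alpha$ the IT threshold is $2\tau/\pi$, whereas
\[
\mu_c=\isl=\frac{2\tau}{\pi}+\frac4{\pi^2}+o(1)\qquad\text{as }\alpha\to\infty .
\]
\end{enumerate}
\end{theorem}

Formally setting $\alpha=0$ recovers both conditions in the main theorem of \cite{GG}. The condition $\mu>\gen$ becomes their Chernoff--Hellinger condition, and $\mu>\isl$ becomes their connectivity condition $\pi_1\lambda\nu_d>1$. There, the first condition implies the second. For a rare community, the second can become the stronger one, and it then constrains every efficient algorithm. The observations inside an island may well determine its members, but using them requires finding a planted clique.

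Islands are taken from the work of Falgas-Ravry and Sarkar \cite{FS} on bootstrap percolation in planar random geometric graphs. They showed that, under a half-neighborhood growth condition, a large local outbreak leaves only small components uninfected. They also found the threshold for radially symmetric islands, and conjectured that these are the main obstacle to full percolation. We allow all shapes, and Proposition~\ref{prop:cost} shows that discs are asymptotically optimal for our problem as $\theta\uparrow\pi/2$. The quantities $2\tau/\nu_d$ and $\gen$ are spatial counterparts of the weak recovery and voting conditions of \cite{HWX17}.

In the reduction, the edge-by-edge change of distribution is standard \cite{HWX15,BBH18}. Reductions that generate most of the community themselves also appear in \cite{BJ23}. The new step is to place the hard instance inside a rare spatial fluctuation of the model, which is what yields a sharp constant.

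We use two standard bounds throughout. If $Z$ is Poisson with mean $a$, then
\begin{equation}\label{eq:poisson}
\bP(Z\le za)\le e^{-aH(z)}\quad\text{and}\quad H(z)\ge(1-z)^2/2\qquad\text{for }z\in[0,1].
\end{equation}
If $Y_1,\dots,Y_j$ are independent samples from $Q$, then $\E_Q[e^\ell]=1$ gives
\begin{equation}\label{eq:markov}
\bP\Big(\sum_i\ell(Y_i)\ge t\Big)\le e^{-t}.
\end{equation}
The letter $c$ denotes a positive constant, independent of $n$, which may change between occurrences.

\section{Exact Recovery Algorithm for the seeded GHCM}

Algorithm~\ref{alg} follows the two-phase design of \cite{GG}. As in \cite{HOS}, a block draws on all nearby labeled blocks, rather than on a single parent.

\subsection{Phase I}

Suppose $\mu>2\tau/\nu_d$, and fix $\theta\in(\tau/\mu,\nu_d/2)$. If $\mu>\isl$, take $\theta=\tau/\mu'$ for some $\mu'\in(\isl,\mu)$, so that $\mu I_d(\theta)>1$. Set
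\[
\epsilon=\frac{\theta-\tau/\mu}3,\qquad \beta=\frac{\mu\epsilon D}2,\qquad m=\lceil(\tau+\mu\epsilon)L\rceil,\qquad w=\frac{\epsilon}{2d\nu_d}.
\]
Partition $\T$ into congruent cubes, called \emph{blocks}, of diameter between $w/2$ and $w$. For a block $b$, let $\mathcal N(b)$ be the union of the blocks all of whose points are within distance $1$ of all points of $b$. For $x\in b$ we have $B(x,1-2w)\subseteq\mathcal N(b)$, and so
\begin{equation}\label{eq:shell}
|B(x)\setminus\mathcal N(b)|\le2d\nu_dw=\epsilon .
\end{equation}

\begin{algorithm}
\caption{Seeded exact recovery}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Phase I:} Mark the blocks contained in $\mathcal S$ as explored, and let $\widehat C$ be the set of their members.
\While{some unexplored block $b$ has $|\widehat C\cap\mathcal N(b)|\ge m$}
\State Choose $T\subseteq\widehat C\cap\mathcal N(b)$ with $|T|=m$, without reading new observations.
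\State Add to $\widehat C$ every $v\in V\cap b$ with $\sum_{u\in T}\ell_{uv}\ge(\alpha+\beta)L$. Mark $b$ as explored.
\EndWhile
\State \textbf{Phase II:} Return $\widetilde C=\{v\in V:\sum_{u\in\widehat C,\,u\sim v}\ell_{uv}\ge\alpha L\}$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:phase1}
Let $\mu>2\tau/\nu_d$. There is a constant $M$ such that, with high probability, at the end of Phase I:
\begin{enumerate}
\item[(i)] every explored block contains at most $M$ vertices of $\widehat C\triangle\cs$;
\item[(ii)] at most $n^{1-c}$ blocks are unexplored;
\item[(iii)] if $\mu>\isl$, every block is explored.
\end{enumerate}
\end{proposition}

There are $O(n/L)$ blocks, and with high probability each has $O(L)$ members. Thus (i) and (ii) give almost exact recovery.

\subsection{Phase II}

\begin{lemma}\label{lem:refine}
Let $\mu>\gen$. With high probability, Phase II returns $\cs$ from every set $\widehat C$ that has $O(1)$ errors in each unit ball.
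\end{lemma}

Proposition~\ref{prop:phase1} and Lemma~\ref{lem:refine} give exact recovery for $\mu>\mu_c$. With high probability, each vertex is compared with $O(L)$ others in each phase. The eligible blocks can be kept in a queue, with $O(1)$ updates per explored block. This proves Theorem~\ref{thm:main}(a), subject to the proofs in the next section.

\section{Proof of Exact recovery}

\subsection{Propagation}

\begin{proof}[Proof of Proposition~\ref{prop:phase1}(i)]
For a suitable constant $\Delta$, with high probability every block has at most $\Delta L$ members and at most $\Delta Ln^\alpha$ vertices. Condition on such $V$ and $\cs$.

Consider a step that explores a block $b$, and suppose that each earlier step made at most $M$ errors. Then $T$ contains $O(M)$ non-members. The observations between $b$ and $T$ have not been read, so they are independent of the history.

By \eqref{eq:markov}, a non-member in $b$ is accepted with probability at most $n^{-\alpha-\beta}$. The score of a member is a sum of $m$ independent bounded terms. For large $n$, its mean is at least $mD-O(M)\ge(\alpha+3\beta/2)L$. By Hoeffding's inequality, the member is rejected with probability at most $n^{-c_1}$, where $c_1\in(0,\beta]$ does not depend on $M$.

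The errors in $b$ are independent, and their expected number is at most $2\Delta Ln^{-c_1}$. Take $M=\lceil2/c_1\rceil$. The probability of more than $M$ errors is then at most $(2\Delta Ln^{-c_1})^{M+1}\le n^{-2}$. A union bound over the first step to fail completes the proof.
\end{proof}

\subsection{The unexplored region}

The first half of the next proof is a $d$-dimensional block analogue of \cite[Theorem 1.1(i)]{FS}.

\begin{proof}[Proof of Proposition~\ref{prop:phase1}(ii) and (iii)]
Let $A$ be the union of the unexplored blocks. Define $f$ on $\T$ by giving it the value
\[
f_b=\min\Big\{1,\frac{|\cs\cap b|}{\mu L|b|}\Big\}
\]
on each block $b$. If $b\subseteq A$, the stopping rule and (i) show that $\mathcal N(b)\setminus A$ has at most $m+O(1)$ members. By \eqref{eq:shell},
\begin{equation}\label{eq:stuck}
\int_{B(x)\setminus A}f\le\frac{m+O(1)}{\mu L}+\epsilon\le\theta\qquad\text{for every }x\in A .
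\end{equation}

We first confine $A$ to balls of bounded radius. Since $\theta<\nu_d/2$, there are constants $\delta>0$ and $R\ge1$ such that
\begin{equation}\label{eq:front}
(1-\delta)\,|B(x)\cap B(z,R)|>\theta\qquad\text{whenever }\|x-z\|\le R+\delta .
\end{equation}
Call $b$ \emph{thin} if $f_b<1-\delta$. Blocks are thin independently, each with probability at most $n^{-c}$. Union bounds and Markov's inequality give a constant $j_0$ for which the following hold with high probability: no ball of radius $L$ meets more than $j_0$ thin blocks, $B(0,L)$ meets none, and there are at most $n^{1-c/2}$ in total.

Center a ball of radius $R+1$ at each thin block. Whenever two balls are within distance $3$, replace them by one ball that contains both and whose radius is at most the sum of theirs plus $2$. A ball formed from $j$ original balls has radius at most $j(R+3)-2$. The first ball formed from more than $j_0$ originals would use at most $2j_0$ of them. It would thus have radius less than $L$, which is impossible.

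The process therefore ends with balls of radius at most $R_1=j_0(R+3)$, at mutual distances greater than $3$. The complement $\Omega$ of their union contains the origin. It is path connected because $d\ge2$.

For $z\in\Omega$, the ball $B(z,R)$ meets no thin block. If this ball misses $A$, then \eqref{eq:stuck} and \eqref{eq:front} show that $B(z,R+\delta)$ also misses $A$. The ball $B(0,R)$ misses $A$ because of the seed. Moving $z$ through $\Omega$ in steps of length at most $\delta$ gives $A\cap\Omega=\emptyset$. This proves (ii).

Now suppose $\mu I_d(\theta)>1$ and $A\ne\emptyset$. Let $A'$ be the nonempty part of $A$ in one of the final balls, and let $z$ be the center of that ball. Since the balls are separated, \eqref{eq:stuck} holds with $A'$ in place of $A$. Keep $f$ on $B(z,R_1+1)$ and extend it by $1$ to $\R^d$. We obtain a $\theta$-island, and hence
\begin{equation}\label{eq:costly}
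\int_{B(z,R_1+1)}H(f)\ge I_d(\theta).
\end{equation}

The variables $Z_b=\mu L|b|H(f_b)$ are independent, and $\bP(Z_b\ge t)\le e^{-t}$ by \eqref{eq:poisson}. Choose $a\in(0,1)$ with $a\mu I_d(\theta)>1$. For any fixed set of $J$ blocks,
\[
\bP\Big(\sum_bZ_b\ge\mu LI_d(\theta)\Big)\le(1-a)^{-J}n^{-a\mu I_d(\theta)} .
\]
Apply this to the $O(1)$ blocks within distance $R_1+2$ of each given block. A union bound shows that, with high probability, \eqref{eq:costly} holds for no $z$. This proves (iii).
\end{proof}

\subsection{Refinement}

\begin{proof}[Proof of Lemma~\ref{lem:refine}]
Let $\sigma_v=\sum_{u\in\cs,\,u\sim v}\ell_{uv}$. Choose $t\in(0,1)$ and $\delta>0$ such that
\[
g:=\mu\nu_d(1-\varphi(t))>1+\alpha t+\delta .
\]
A vertex added at a fixed location sees a Poisson number of members with mean $\mu\nu_dL$. Moreover, $\E_P[e^{-t\ell}]=\E_Q[e^{(1-t)\ell}]=\varphi(t)$.

By the Mecke equation \cite{LP} and Markov's inequality, the expected number of members with $\sigma_v\le(\alpha+\delta)L$ is at most $\mu n^{1+t(\alpha+\delta)-g}=o(1)$. Likewise, the expected number of non-members with $\sigma_v\ge(\alpha-\delta)L$ is at most $\mu n^{1+\alpha-(1-t)(\alpha-\delta)-g}=o(1)$. The scores in Phase II differ from $\sigma_v$ by $O(1)$, so every vertex is classified correctly.
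\end{proof}

\section{Proof of Hardness}\label{sec:hard}

For $\mu<\gen$, Theorem~\ref{thm:main}(b) follows from Proposition~\ref{prop:impossible} below. In this section we assume $\mu<\isl$ and prove parts (b) and (c) together. The reduction generates the community outside one island. It then fills the island with candidates that all look like members from the outside.

\subsection{Finding an island}

Choose $\mu'\in(\mu,\isl)$. Set $\theta=\tau/\mu'$, $\epsilon=(\tau/\mu-\theta)/2$, and $\beta=\mu\epsilon D/2$. Since $\mu'I_d(\theta)\le1$, there is a $\theta$-island $(A_0,f)$ with $\mu\int H(f)<1$.

Partition $\R^d$ into cubes of diameter $w$, where $\nu_d((1+2w)^d-1)\le\epsilon$. Let $A_1$ be the union of the cubes that meet $A_0$. Let the \emph{moat} $F$ be the union of the other cubes within distance $1$ of $A_1$. For each cube $b\subseteq F$, put $k_b=\lfloor\mu L\int_bf\rfloor$.

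Every $x\in A_1$ is within distance $w$ of some $x_0\in A_0$. The moat cubes that meet $B(x)$ lie in $B(x_0,1+2w)\setminus A_0$. By \eqref{eq:island}, their numbers $k_b$ sum to at most $\mu L(\theta+\epsilon)=(\tau-\mu\epsilon)L$.

Fix $\Theta(n/L)$ disjoint translates of $A_1\cup F$ in $\T\setminus\mathcal S$. Call a translate \emph{good} if each of its moat cubes $b$ has exactly $k_b$ members. By Stirling's formula and Jensen's inequality, this has probability
\[
\exp\Big(-\mu L\sum_{b\subseteq F}|b|\,H\Big(\frac1{|b|}\int_bf\Big)-o(L)\Big)\ge n^{-\mu\int H(f)-o(1)} .
\]
These events are independent, so a good translate exists with high probability.

Let $A$ be the copy of $A_1$ in the first good translate, and set $C_0=\cs\setminus A$. If there is none, set $A=\emptyset$. Then
\begin{equation}\label{eq:few}
|C_0\cap B(x)|\le(\tau-\mu\epsilon)L\qquad\text{for every }x\in A .
\end{equation}
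The choice of $A$ depends only on the members in the moats. Given $(A,C_0)$, the set $\cs\cap A$ is therefore still a Poisson process of intensity $\mu L$. In particular, $|\cs\setminus C_0|=O(L)$ with high probability.

\subsection{Candidates inside the island}

Condition on $(A,C_0)$. Regard a vertex in $A$ as a \emph{marked point} $(x,y)$, where $x$ is its location and $y=(y_u)_{u\in C_0\cap B(x)}$ lists its observations with $C_0$. Members and non-members form independent Poisson processes of marked points, with intensity measures
\begin{equation}\label{eq:intensities}
\Lambda_1(dx,y)=\mu L\prod_uP(y_u)\,dx,\qquad
\Lambda_0(dx,y)=(n^\alpha-1)\,e^{-\sum_u\ell(y_u)}\,\Lambda_1(dx,y).
\end{equation}

Let $\Lambda$ be the restriction of $\Lambda_1$ to the marked points with $\sum_u\ell(y_u)\le(\alpha-\beta)L$. By \eqref{eq:few}, this sum has $O(L)$ terms, and under $P$ its mean is at most $(\alpha-2\beta)L$. Hoeffding's inequality and \eqref{eq:intensities} give
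\begin{equation}\label{eq:dominate}
|\Lambda_1|-|\Lambda|=o(1),\qquad \Lambda_0\ge\tfrac12n^\beta\Lambda .
\end{equation}
Thus polynomially many non-members can be given the same mark distribution as the members.

\subsection{The reduction}

Suppose a polynomial-time algorithm achieves exact recovery when it is also given $C_0$. Let $\Gamma$ be a sample of $G(N,\gamma)$ with a planted clique $\mathcal K$ of size $k=\lceil N^\xi\rceil$, for any fixed $\xi\in(0,1/2)$. Put $\rho=k/N$ and $n=N^a$, where $a$ is a constant integer with
\[
a\beta\ge2,\qquad a\mu|A_1|\log(1/\gamma)\ge6 .
\]
By \eqref{eq:dominate}, the measure $\Lambda_0-(1/\rho-1)\Lambda$ is nonnegative. By the assumption on $\gamma$, the formula $Q'=(Q-\gamma P)/(1-\gamma)$ defines a distribution. Proceed as follows.

\begin{enumerate}
\item Sample a Poisson process of intensity $\mu L$ on $\T$, determine $A$, and discard the points in $A$. The remaining points form $C_0$. Sample the non-members outside $A$.
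\item Sample a Poisson process $X$ of marked points with intensity $\Lambda/\rho$. Identify its points with the vertices $1,\dots,|X|$ of $\Gamma$. Abort if $|X|>N$.
\item Add an independent Poisson process of marked non-members with intensity $\Lambda_0-(1/\rho-1)\Lambda$.
\item For each visible pair within $X$, draw its observation from $P$ if the pair is an edge of $\Gamma$, and from $Q'$ otherwise. Use the marks for pairs between $A$ and $C_0$. Draw from $P$ for visible pairs within $C_0$, and from $Q$ for all remaining visible pairs.
\item Run the algorithm with the vertices sorted by location, supplying $C_0$ and the seed labels $C_0\cap\mathcal S$. Let $\widetilde C$ be its output. Return $\widetilde C\cap X$ together with all common neighbors of this set in $\Gamma$.
\end{enumerate}

The marked processes are obtained by thinning processes with intensities $\Lambda_1/\rho$ and $\Lambda_0$. All sampling therefore takes polynomial time, apart from an event of probability $o(1)$ on which we abort.

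\begin{lemma}\label{lem:tv}
The generated instance, jointly with $C_0$ and the community $C_0\cup(\mathcal K\cap X)$, is within total variation distance $o(1)$ of the corresponding law under Definition~\ref{def:model}.
\end{lemma}

\begin{proof}
For an urn of $N$ balls in two colors, the color sequences of $j$ draws with and without replacement are within total variation distance $4j/N$ \cite[Theorem 4]{DF}. Here $\E|X|/N=|\Lambda|/k=o(1)$. At a cost of $o(1)$, we may therefore assume that the points of $X$ belong to $\mathcal K$ independently, each with probability $\rho$.

By Poisson thinning, $X\cap\mathcal K$ and $X\setminus\mathcal K$ are then independent Poisson processes with intensities $\Lambda$ and $(1/\rho-1)\Lambda$. After Step 3, the non-members in $A$ have intensity exactly $\Lambda_0$. The members have intensity $\Lambda$ instead of $\Lambda_1$, which costs $o(1)$ by \eqref{eq:dominate}.

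Given the labels and the marked points, the observations within $X$ are independent. A pair inside $\mathcal K$ has law $P$, and any other pair has law $\gamma P+(1-\gamma)Q'=Q$. All other observations have the correct conditional law by construction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and (c) for $\mu<\isl$]
By Lemma~\ref{lem:tv}, with high probability $\widetilde C\cap X=\mathcal K\cap X$ and
\[
|\mathcal K\cap X|\ge\mu|A_1|L/2\ge3\log_{1/\gamma}N .
\]
The process $X$ is independent of $(\Gamma,\mathcal K)$. Given $\mathcal K$ and $X$ satisfying this bound, the probability that some vertex outside $\mathcal K$ is adjacent to all of $\mathcal K\cap X$ is at most $N\cdot N^{-3}$. Hence Step 5 returns $\mathcal K$ with high probability, contradicting $\mathrm{PC}(\gamma)$.
\end{proof}

\begin{remark}\label{rem:seed}
Suppose there is no seed, $\alpha>1$, and $\mu>0$ is arbitrary. Run the same reduction with $A=\T$, $C_0=\emptyset$, $\Lambda=\Lambda_1$, $\xi\in(1/(1+\alpha),1/2)$, and $n=\lceil\rho^{-1/\alpha}\rceil$. Then $(1/\rho-1)\Lambda\le\Lambda_0$ and $\log N\ll|\Lambda|=\mu n=o(k)$. The argument applies unchanged, so unseeded exact recovery is hard under the hypothesis of Theorem~\ref{thm:main}(b).
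\end{remark}

\section{Proof of the Island cost estimates}

At $\theta=\nu_d/2$, a ball of radius $R$ becomes an island if the density drops by order $1/R$ in a shell of unit width. This costs order $R^{d-3}$, which vanishes for large $R$ only in the plane. The next proposition gives bounds that hold for all shapes.

\begin{proposition}\label{prop:cost}
The island cost satisfies:
\begin{enumerate}
\item[(a)] $I_d(\theta)\ge\nu_dH(2\theta/\nu_d)$ for $0\le\theta\le\nu_d/2$;
\item[(b)] $I_d(\nu_d/2)>0$ for $d\ge3$;
\item[(c)] $I_2(\pi/2-h)=(1+o(1))\,\pi h/2$ as $h\downarrow0$.
\end{enumerate}
\end{proposition}

Let $(A,f)$ be a $\theta$-island with $h=\nu_d/2-\theta\ge0$, and put $g=1-f$. By \eqref{eq:poisson}, its cost is at least $\frac12\int g^2$. Let $K$ be the closed convex hull of $A$. By continuity, \eqref{eq:island} holds on the closure of $A$, which contains the extreme points of $K$. At each extreme point $x$, therefore,
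\begin{equation}\label{eq:extreme}
\int_{B(x)\setminus K}g\ge h+\ex(x),\qquad\text{where }\ex(x):=|B(x)\setminus K|-\frac{\nu_d}2\ge0 .
\end{equation}
For a unit vector $u$, let $x_u$ be an extreme point maximizing $\langle u,\cdot\rangle$ on $K$. It is unique for almost every $u$.

\subsection{General dimension}

\begin{proof}[Proof of Proposition~\ref{prop:cost}(a) and (b)]
The open outward half-balls of radius $1$ at $x_u$ and $x_{-u}$ are disjoint and miss $K$. On each, the mean of $f$ is at most $2\theta/\nu_d$. Jensen's inequality gives (a).

For (b), partition $\R^d$ into cubes of diameter $1/8$. Let $\omega_b$ be the normalized spherical measure of $\{u:x_u\in b\}$, so that $\sum_b\omega_b=1$. We claim that, for every $d\ge2$, each cube with $\omega_b>0$ contains an extreme point $x$ with
\begin{equation}\label{eq:curv}
\ex(x)\ge c\,\omega_b^{1/(d-1)},
\end{equation}
where $c$ depends only on $d$.

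Choose $u,u'$ with $x_u,x_{u'}\in b$ and $a:=\|u-u'\|\ge c\,\omega_b^{1/(d-1)}$. Every $y\in K$ satisfies
\[
\langle y-x_u,u'\rangle\le\langle x_{u'}-x_u,u'\rangle\le\langle x_{u'}-x_u,u'-u\rangle\le a/8 .
\]
Hence $\ex(x_u)$ is at least the volume of $\{z\in B(0):\langle z,u\rangle\le0,\ \langle z,u'\rangle>a/8\}$.

Write $a=2\sin(\vartheta/2)$, and project onto a plane containing $u$ and $u'$. The wedge $\langle z,u\rangle\le0\le\langle z,u'\rangle$ has angle $\vartheta$. Consider the points of $B(0)$ whose projection lies in this wedge, has norm at least $1/2$, and makes an angle in $[\vartheta/3,\vartheta/2]$ with the side $\langle z,u'\rangle=0$. These points have volume at least $ca$, and they satisfy $\langle z,u'\rangle\ge\frac12\sin(\vartheta/3)\ge a/6$. This proves \eqref{eq:curv}.

For $d\ge3$, combining \eqref{eq:extreme} and \eqref{eq:curv} with the Cauchy--Schwarz inequality gives
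\[
\int_{B(x)}g^2\ge c\,\omega_b^{2/(d-1)}\ge c\,\omega_b .
\]
There is at most one such ball per cube, so the balls have bounded overlap. Summing over $b$ gives $\int g^2\ge c$.
\end{proof}

\subsection{The plane}

In this subsection, $o(1)$ refers to $h\downarrow0$ and is uniform over the islands considered.

\begin{proof}[Proof of the upper bound in Proposition~\ref{prop:cost}(c)]
Fix $\epsilon>0$, and let $A$ be a closed disc of radius $R=1/(3h)$. At distance $t\in(0,1)$ from $A$, set $g=\frac32(1+\epsilon)h\sqrt{1-t^2}$. Set $g=0$ elsewhere. At a boundary point $x_0$,
\begin{align*}
|B(x_0)\setminus A|&=\frac\pi2+(1+o(1))\int_{-1}^1\frac{s^2}{2R}\,ds=\frac\pi2+(1+o(1))h,\\
\int_{B(x_0)}g&=(1+o(1))\,3(1+\epsilon)h\int_0^1(1-t^2)\,dt=(2+2\epsilon+o(1))h .
\end{align*}
So \eqref{eq:island} holds at $x_0$ for $f=1-g$, $\theta=\pi/2-h$, and small $h$.

Now move $x$ radially inward to depth $z\le1$. The area $|B(x)\setminus A|$ decreases at a rate equal to the length of the common chord of the two circles. This length is at least $1$ up to depth $1/2$, so the area drops by at least $z/2$. Meanwhile $\int_{B(x)}g$ changes by $O(hz)$. At depth greater than $1$, the integral in \eqref{eq:island} is zero. Thus $(A,f)$ is a $\theta$-island, and its cost is
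\[
(1+o(1))\,2\pi R\cdot\frac12\cdot\frac94(1+\epsilon)^2h^2\cdot\frac23=(1+o(1))(1+\epsilon)^2\,\frac{\pi h}2 .
\]
Since $\epsilon$ is arbitrary, the bound follows.
\end{proof}

\begin{proof}[Proof of the lower bound in Proposition~\ref{prop:cost}(c)]
We average \eqref{eq:extreme} against the curvature of $\partial K$. We may assume that the cost is at most $2h$. Then $\int g^2\le4h$, and \eqref{eq:extreme} gives $\ex(x)=o(1)$ at every extreme point. In particular, $K$ has nonempty interior.

Parametrize $\partial K$ by arclength as $x(s)$, for $s\in\R/\Pi\mathbb Z$, and let $|s-s'|$ denote distance on this circle. Let $\kappa$ be the curvature measure, that is, the image of angular measure under $u\mapsto x_u$. It has mass $2\pi$ and is carried by the extreme points. By \eqref{eq:curv}, every arc of length at most $10$ turns by $o(1)$. In particular, $\Pi\to\infty$.

For $0\le a\le4$, define
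\[
\Phi(a)=\int\kappa([s,s+a])^2\,ds=\iint(a-|s-s'|)_+\,d\kappa(s)\,d\kappa(s'),\qquad Z=\int_0^1\Phi(a)\,da>0 .
\]
The function $\sqrt\Phi$ is nondecreasing and subadditive. Hence
\begin{equation}\label{eq:compare}
\iint\mathbf 1\{|s-s'|\le3\}\,d\kappa\,d\kappa\le\Phi(4)\le64\,\Phi(1/2)\le128\,Z .
\end{equation}
Let $E=\int\ex(x(s))\,d\kappa(s)$ and $\chi(y)=\kappa\{s:x(s)\in B(y)\}$. We will show that
\begin{equation}\label{eq:two}
E\ge(1-o(1))Z,\qquad \int_{\R^2\setminus K}\chi^2\le(8+o(1))Z .
\end{equation}

\emph{First inequality.} Put an extreme point $x(s)$ at the origin, with $K$ below a horizontal support line. Over $[-4,4]$, the upper boundary of $K$ is the graph of $-\psi$, where $\psi\ge0$ is convex, $\psi(0)=0$, and $|\psi'|=o(1)$. For some $a=1-o(1)$, the region between this graph and $[-a,a]$ lies in the unit disc. Therefore
\[
\ex(x(s))\ge\int_{-a}^a\psi=\int\tfrac12(a-|z|)_+^2\,d\psi'(z)\ge\int\tfrac12(a-|s-s'|)_+^2\,d\kappa(s').
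\]
The last step holds because a change in slope is at least the change in angle, and horizontal distance is at most arclength. Now integrate in $s$. Since $Z=\iint\frac12(1-|s-s'|)_+^2\,d\kappa\,d\kappa$, the bound \eqref{eq:compare} gives $E\ge Z-o(Z)$.

\emph{Second inequality.} We have
\[
\int_{\R^2\setminus K}\chi^2=\iint\big|\big(B(x(s))\cap B(x(s'))\big)\setminus K\big|\,d\kappa\,d\kappa .
\]
The integrand vanishes when $|s-s'|>3$. Indeed, one of the two open arcs between $x(s)$ and $x(s')$ turns by at most $\pi$. Let the unit vector $v$ bisect its range of tangent directions. The tangent has nonnegative inner product with $v$ along this arc, and inner product $1-o(1)$ along a subarc of length $3$. So $\|x(s)-x(s')\|>2$.

When $|s-s'|\le3$, use the coordinates above. The point $x(s')$ is within $o(1)$ of $(\pm|s-s'|,0)$. Also, $B(x(s))\setminus K$ differs from the upper half-disc by area $\ex(x(s))=o(1)$. The integrand is therefore $\int_0^1(2\sqrt{1-t^2}-|s-s'|)_+\,dt+o(1)$. By \eqref{eq:compare},
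\[
\int_{\R^2\setminus K}\chi^2\le\int_0^1\Phi\big(2\sqrt{1-t^2}\big)\,dt+o(Z).
\]

It remains to bound the last integral by $8Z$. Parseval's identity gives
\[
\Phi(a)=\frac1\Pi\sum_{\zeta\in(2\pi/\Pi)\mathbb Z}|\widehat\kappa(\zeta)|^2\,\frac{4\sin^2(a\zeta/2)}{\zeta^2},
\]
with the term $\zeta=0$ defined by continuity. It thus suffices to show, for $\zeta\ne0$, that
\[
\int_0^1\sin^2\big(\zeta\sqrt{1-t^2}\big)\,dt\le8\int_0^1\sin^2(a\zeta/2)\,da=4\Big(1-\frac{\sin\zeta}\zeta\Big).
\]
For $|\zeta|\ge2$, the right side is at least $2$. For $|\zeta|\le2$, use $\sin^2z\le z^2-z^4/3+2z^6/45$. The left side is then at most
\[
\frac23\zeta^2-\frac8{45}\zeta^4+\frac{32}{1575}\zeta^6\le\frac23\zeta^2-\frac1{30}\zeta^4\le4\Big(1-\frac{\sin\zeta}\zeta\Big).
\]
This proves \eqref{eq:two}.

Finally, integrate \eqref{eq:extreme} against $\kappa$. The Cauchy--Schwarz inequality and \eqref{eq:two} give
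\[
8\pi hE\le(2\pi h+E)^2\le\Big(\int_{\R^2\setminus K}g\chi\Big)^2\le(8+o(1))\,E\int g^2 .
\]
Since $E>0$, the cost is at least $\frac12\int g^2\ge(1-o(1))\pi h/2$.
\end{proof}

\section{Proof of the Information-theoretic bounds}

\subsection{Impossibility}

\begin{proposition}\label{prop:impossible}
If $\mu<\max\{\gen,2\tau/\nu_d\}$, no estimator achieves exact recovery.
\end{proposition}

\begin{proof}
First suppose $\mu<2\tau/\nu_d$. Let $\mathbb Q$ be the law with the same vertices and labels, but with every observation drawn from $Q$. Then $\log(d\bP/d\mathbb Q)$ is the sum of $\ell_{uv}$ over visible pairs of members. Under $\bP$, it has mean $D\mu^2\nu_dnL/2$ and variance $O(nL^2)$. Also, $|\cs\setminus\mathcal S|=(1+o(1))\mu n$ with high probability.

Under $\mathbb Q$, given the estimator's input, the labels outside $\mathcal S$ are independent $\mathrm{Bern}(n^{-\alpha})$ variables. An output with at least $j$ vertices outside $\mathcal S$ is thus correct with probability at most $n^{-\alpha j}$. Changing measure gives
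\[
\bP(\widetilde C=\cs)\le o(1)+\exp\big(\mu nL(D\mu\nu_d/2-\alpha+o(1))\big)=o(1).
\]

Now suppose $2\tau/\nu_d\le\mu<\gen$. The concave function $t\mapsto\mu\nu_d(1-\varphi(t))-\alpha t$ vanishes at $0$, has positive derivative there, and is negative at $1$. Its maximum $G$ over $\R$ is therefore attained in $(0,1)$, and $G<1$.

Adding a non-member $v\notin\mathcal S$ to $\cs$ multiplies the posterior probability by $e^{\sigma_v}/(n^\alpha-1)$, with $\sigma_v$ as in the proof of Lemma~\ref{lem:refine}. The maximum a posteriori estimator is optimal, so it suffices to find such a vertex with $\sigma_v>\alpha L$.

Take a cube $A$ of volume $1/(\mu L)$, and let $C_0=\cs\setminus A$. Define $\Lambda_0$ and $\Lambda_1$ by \eqref{eq:intensities}. Let $\mathcal R$ be the set of marked points with $\sum_u\ell(y_u)>\alpha L$. Then $\Lambda_0(\mathcal R)\le\Lambda_1(\mathcal R)\le1$. The probability that $A$ has no member and has a non-member in $\mathcal R$ is
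\[
e^{-1}\,\E\big[1-e^{-\Lambda_0(\mathcal R)}\big]\ge\frac{\E[\Lambda_0(\mathcal R)]}{2e}=\frac{n^\alpha-1}{2e}\,\bP(\sigma>\alpha L).
\]
Here $\sigma$ is a sum of $\mathrm{Poisson}(\mu\nu_dL-1)$ independent copies of $\ell$ under $Q$. By Cram\'er's theorem, $\bP(\sigma>\alpha L)=n^{-\alpha-G+o(1)}$, because
\[
\sup_s\big\{s\alpha+\mu\nu_d(1-\varphi(1-s))\big\}=\alpha+G .
\]
There are $\Theta(n/L)$ such cubes outside $\mathcal S$ at mutual distances greater than $2$. Their events are independent, and each has probability at least $n^{-G-o(1)}$. One of them occurs with high probability.
\end{proof}

\subsection{Achievability in the plane}

\begin{proposition}\label{prop:possible}
There is an absolute constant $\mu_0$ such that, if $d=2$ and $\mu>\max\{\mu_0,\gen,2\tau/\pi\}$, then exact recovery is possible, even without the seed.
\end{proposition}

An estimator with unlimited time can also use the pairs inside an unlabeled set. For $U\subseteq\cs$, let $\inc(U)$ count the visible pairs of members with at least one endpoint in $U$. Write $\bar d=\pi\mu L$.

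\begin{lemma}\label{lem:density}
There is an absolute constant $\mu_0$ with the following property. If $d=2$, $\mu\ge\mu_0$, and $\delta>0$, then with high probability $\inc(U)\ge(1-\delta)\bar d|U|/2$ for every $U\subseteq\cs$.
\end{lemma}

\begin{proof}
Use square blocks with side in $[1/4,1/3]$, so that vertices in blocks sharing a side are visible. For large $\mu_0$, with high probability every block has between $\mu L/32$ and $\mu L$ members. Let $\deg(v)$ count the members visible to $v$. Put $g(v)=(1-\deg(v)/\bar d)_+$ and $g_b=\max_{v\in\cs\cap b}g(v)$.

Fix an integer $J$. We claim that, with high probability, every $J\times J$ square of blocks satisfies
\begin{equation}\label{eq:deficit}
\sum_bg_b^2\le256/\mu .
\end{equation}
Split the square into at most $100$ classes, so that blocks in one class are more than distance $2$ apart. Add one point to each block of a class. Their degrees are independent Poisson variables with mean $\bar d$, and \eqref{eq:poisson} gives $\E[e^{\bar dg^2/4}]\le2$ for each.

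By the multivariate Mecke equation, the expected number of ways to choose one member per block of the class with $\sum g(v)^2\ge8/(\pi\mu)$ is at most $(2\mu L)^{J^2}n^{-2}$. A union bound over squares and classes proves \eqref{eq:deficit}, since $800/\pi<256$.

Given $U$, let $a_b=|U\cap b|/|\cs\cap b|$. Let $\partial U$ count the visible pairs between $U$ and $\cs\setminus U$. Write $\|\nabla a\|_1$ for the sum of $|a_b-a_{b'}|$ over pairs of blocks sharing a side. On the whole torus,
\[
\|a\|_1\le\frac{32|U|}{\mu L},\qquad \|\nabla a\|_1\le\Big(\frac{32}{\mu L}\Big)^2\partial U .
\]

Within one square we have the standard discrete Sobolev inequality $\|a\|_2\le\|a\|_1/J+\|\nabla a\|_1$. To see it, bound $a_b$ by the mean plus the total variation of its row, do the same for its column, multiply, and sum over $b$.

Apply this inequality and \eqref{eq:deficit} to bound $\sum g_ba_b$ in each square. Summing over all $J\times J$ squares and dividing by $J^2$ gives
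\[
\bar d\sum_{v\in U}g(v)\le\bar d\mu L\sum_bg_ba_b\le\frac{16}{\sqrt\mu}\Big(\frac{32\,\bar d|U|}J+1024\pi\,\partial U\Big)\le\delta\bar d|U|+\partial U .
\]
The last step holds if $\mu_0$ is a large absolute constant and $J$ is large in terms of $\delta$. Hence $2\inc(U)=\sum_{v\in U}\deg(v)+\partial U\ge(1-\delta)\bar d|U|$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:possible}]
As in \cite{HWX17}, we maximize a likelihood and then vote. Choose $\beta>0$ with $D\pi\mu/2>\alpha+3\beta$. Let $\widehat C$ maximize
\[
\sum_{\{u,v\}\subseteq T,\ u\sim v}\ell_{uv}-(\alpha+\beta)L|T|\qquad\text{over }T\subseteq V .
\]
Use the blocks of Lemma~\ref{lem:density}. With high probability, each has at most $\mu L$ members and $\mu Ln^\alpha$ vertices, and $D\inc(U)\ge(\alpha+3\beta)L|U|$ for every $U\subseteq\cs$. Condition on such $V$ and $\cs$.

Let $U\cup W$ be a component of $\widehat C\triangle\cs$ under visibility, where $U\subseteq\cs$ and $W\cap\cs=\emptyset$. Let $j=|U|+|W|$. Let $X_U$ be the sum of $\ell_{uv}$ over the pairs counted by $\inc(U)$. Let $X_W$ be its sum over the visible pairs in $(\cs\setminus U)\cup W$ that meet $W$.

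The change in the objective is additive over components. Optimality therefore gives $X_W-X_U\ge(\alpha+\beta)L(|W|-|U|)$. This forces
\begin{equation}\label{eq:either}
X_W\ge\alpha L|W|+\beta Lj/2\qquad\text{or}\qquad X_U\le(\alpha+3\beta)L|U|-\beta Lj/2 .
\end{equation}
For fixed $U$ and $W$, the first event has probability at most $n^{-\alpha|W|-\beta j/2}$ by \eqref{eq:markov}. The second event depends only on $U$ and $j$. It has probability at most $n^{-cj}$ by Hoeffding's inequality, since $\inc(U)=O(Lj)$.

The blocks met by a connected set of $j$ vertices form a connected set in a graph of bounded degree. There are at most $ne^{O(j)}$ choices for them. For each choice, there are at most $(e\mu L)^j$ sets $U$, and at most $(e\mu L)^jn^{\alpha i}$ sets $W$ of size $i$.

Take a union bound over $(U,W)$ for the first event in \eqref{eq:either}, and over $U$ for the second. A component of size $j$ exists with probability at most $n(O(L^2)n^{-c})^j$. The sum over $j\ge j_0$ is $o(1)$ for a large constant $j_0$. Each block meets at most one component, so with high probability it has fewer than $j_0$ errors. Lemma~\ref{lem:refine} completes the proof.
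\end{proof}

\subsection{Proof of Theorem~\ref{thm:gap}}

\begin{proof}
As $\alpha\to0$, Proposition~\ref{prop:cost}(a) gives $\limsup\isl\le1/\nu_d$. On the other hand,
\[
\gen\ge\frac1{\nu_d(1-\min_{[0,1]}\varphi)}>\frac1{\nu_d}.
\]
So $\mu_c=\gen$ for small $\alpha$. Part (a) follows from Theorem~\ref{thm:main}(a) and Proposition~\ref{prop:impossible}.

Since $\varphi'(0)=-D$, we may fix $t\in(0,1)$ with $1-\varphi(t)\ge3Dt/4$. Then $\gen\le4\tau/(3\nu_d)+O(1)$ as $\alpha\to\infty$. For large $\alpha$, therefore, $\gen<2\tau/\nu_d$ and $\mu_c=\isl$.

Let $d\ge3$. By Proposition~\ref{prop:cost}(b), for large $\alpha$ every $\mu>2\tau/\nu_d$ satisfies $\mu I_d(\tau/\mu)\ge\mu I_d(\nu_d/2)>1$. Thus $\mu_c=2\tau/\nu_d$. Part (b) follows from Theorem~\ref{thm:main}(a) and Proposition~\ref{prop:impossible}.

Let $d=2$. For large $\alpha$ we have $2\tau/\pi>\max\{\mu_0,\gen\}$. Propositions~\ref{prop:impossible} and \ref{prop:possible} then identify the IT threshold as $2\tau/\pi$. Fix $a>0$ and put $\mu=2\tau/\pi+a$. Then $\tau/\mu=\pi/2-\pi a/(2\mu)$, and Proposition~\ref{prop:cost}(c) gives
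\[
\mu I_2(\tau/\mu)\longrightarrow\frac{\pi^2a}4\qquad\text{as }\alpha\to\infty .
\]
By monotonicity, $\isl-2\tau/\pi\to4/\pi^2$.
\end{proof}

\section{Conclusion}

Assuming planted clique hardness, we found the sharp threshold for polynomial-time exact recovery of a rare community in the seeded GHCM, for $d\ge2$ and distributions of common finite support. The propagation and refinement strategy of \cite{GG}, with neighboring blocks pooled, attains this threshold. In the plane and for large $\alpha$, it misses the IT threshold by $4/\pi^2+o(1)$ in the community intensity, and under the hypothesis so does every efficient algorithm.

Several questions are not settled here. Theorem~\ref{thm:main} covers every $\alpha$, but we compare it with the IT threshold only for small and large $\alpha$. In dimension $d\ge3$, is a single point the cheapest $\theta$-island for every $\theta<\nu_d/2$? Our reduction also needs $P/Q$ to be bounded, so it does not cover Gaussian submatrix localization. Finally, when $\alpha\le1$ and $\mu>\mu_c$, we do not know whether planted clique hardness implies that a seed is necessary.

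\end{document}
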